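# Adversarial Deformations of Random and Trained Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples are often attributed to the many directions in which an input can leave the data manifold. We study perturbations that stay on it, namely the deformations of an image. Let a piecewise smooth image with an edge be digitized on $N\times N$ pixels and classified by an infinitely wide deep ReLU network with random weights. We prove that the smallest deformation that changes the label has Lipschitz norm $\Theta((\ln N)^{-3/2})$. Lipschitz regularity is critical: in any stronger Hölder norm the size is bounded away from zero, and in any weaker one it is polynomially small. We then determine the cost of removing these adversarial deformations by training. A bounded number of examples makes the network accurate on each fixed deformation, but robustness to all deformations of a fixed size requires $\exp(\Omega((\ln N)^{3/2}))$ examples, however they are chosen. This holds for Bayesian inference and for gradient descent in the kernel regime, and we prove a matching upper bound for Bayesian fully connected networks.

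## 1 Introduction

The label that a deep neural network assigns to an image can often be changed by a perturbation that is hard to see. The best understood perturbations are additive. De Palma, Kiani and Lloyd (2021) proved that an infinitely wide random network on $\mathbb R^n$ withstands all those of relative size $1/\sqrt n$, up to logarithmic factors, and later works constructed attacks of about this size. A common explanation is that an additive adversary can use all $n$ directions, most of which lead away from realistic images.

Networks can also be fooled by slightly warping the image (Xiao et al., 2018; Alaifari et al., 2019). A warped image is still realistic, and the set of small warpings is compact and independent of the resolution. One may therefore expect robustness to deformations to be independent of the resolution, and to follow from good generalization, as Stutz et al. (2019) observed for other perturbations along the data manifold. De Palma et al. ended their paper by proposing to study deformations, and also asked what happens to robustness under training.

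In this paper we treat the two questions together and show that both expectations fail. Our first result, Theorem 1, concerns a random network and a piecewise smooth image with an edge on $N\times N$ pixels. In the Lipschitz norm, the standard measure of a deformation since Mallat (2012), the closest adversarial deformation has size $\Theta((\ln N)^{-3/2})$. This norm lies exactly at a phase transition: with any additional Hölder regularity of the gradient, the size stays bounded away from zero.

Our main result concerns training. After training on $M$ arbitrary examples, with outputs of order one, an adversarial deformation of size $O((\ln M)^{2/3}/\ln N)$ remains (Theorem 2). Hence no polynomial amount of data augmentation gives robustness at a fixed radius, even around a single image. Theorem 3 gives a matching augmentation scheme for Bayesian fully connected networks. For these networks the number of examples needed for robustness is

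$$\exp\left(\Theta\left((\ln N)^{3/2}\right)\right),$$

whereas $O(1)$ examples suffice for accuracy under every probability distribution on the same deformations. For rough textures the lower bound grows to $\exp(N^c)$ (Theorem 4).

Theorems 1, 2 and 4 allow convolutional and fully connected layers, skipped connections and pooling. The logarithms arise because an edge can be bent independently at each of about $\ln N$ length scales. Training cannot cancel this response to fine-scale bending, because part of it is renewed whenever the coarse shape of the edge changes.

### 1.1 Related Works

Additive attacks on random networks were analyzed by Daniely and Schacham (2020) and Bartlett et al. (2021), and for convolutional networks by Daniely and Mehalel (2026). Wang et al. (2022) showed that such attacks survive lazy training. Schmidt et al. (2018) exhibited a polynomial gap between standard and robust sample complexity for $\ell^\infty$ perturbations. These results do not apply to deformations.

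The stability theory of Mallat (2012) and Bietti and Mairal (2019) bounds the distance between the features of an image and those of its deformation. Grohs et al. (2016) obtained a square-root bound for piecewise smooth images, of which Lemma 2 is a variant. Nicola and Trapasso (2023) found a regularity threshold for the stability of the scattering transform. For a random network, such estimates control one deformation fixed in advance, but not the worst one.

The exponent in Theorem 1 comes from the matching theorem of Leighton and Shor (1989) and the lower bound of Shor (1986). We use Talagrand's ellipsoid method (Talagrand, 2021, Chapter 4), and Lemma 3 is a Gaussian form of the classical multiscale construction. That Lipschitz boundaries are critical for planar set-indexed processes is also classical (Dudley, 2014). Two further ideas are borrowed: dimension bounds from nearly orthogonal vectors (see Hsu, 2021), and the determinant analysis of greedy approximation (DeVore et al., 2013).

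## 2 Setup

**Images.** Let $\mathbb T=\mathbb R/\mathbb Z$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbb T^2)$ or of another Hilbert space. A *scene* is a Borel function $X:\mathbb T^2\to[0,1]$.

The scene is a *cartoon* if there is a Lipschitz curve $\gamma:\mathbb T\to\mathbb T^2$ such that $X$ is locally Lipschitz, with bounded gradient, outside $\Gamma=\gamma(\mathbb T)$. The curve may retrace itself, so any finite union of rectifiable curves is allowed.

The scene *has an edge* if there are a set $E\subset\mathbb T$ of positive measure and $c,h_0>0$ such that

$$\int_{\mathbb T}|X(s,t+h)-X(s,t)|^2\,dt\ge c|h|\qquad(s\in E,\ |h|\le h_0).\tag{1}$$

This holds whenever $X$ has a jump along a positive-measure set of vertical lines. The two coordinates can be exchanged. Unless stated otherwise, $X$ is a fixed cartoon with an edge.

Let $P_N$ be the orthogonal projection onto the functions that are constant on each of the $n=N^2$ pixels. We identify its range with the input space $\mathbb R^n$, so that $\|x\|=\|x\|_2/\sqrt n$.

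**Deformations.** For $\tau:\mathbb T^2\to\mathbb R^2$ let $[\tau]_\alpha$ be the Hölder seminorm. Put $|\tau|_\alpha=\|\tau\|_\infty+[\tau]_\alpha$ for $0<\alpha\le1$, and $|\tau|_\alpha=|\tau|_1+[\nabla\tau]_{\alpha-1}$ for $1<\alpha\le2$. A *deformation* is a field with $|\tau|_1\le1/2$. We set

$$X_\tau=X\circ(\mathrm{id}+\tau)^{-1},\qquad x_\tau=P_NX_\tau,\qquad\mathcal O_\varepsilon=\{x_\tau:|\tau|_1\le\varepsilon\}.$$

For the classifier $\operatorname{sign}f$, the size of the closest adversarial deformation is

$$R_\alpha(f)=\inf\{|\tau|_\alpha:\ \tau\text{ is a deformation and }f(x_\tau)f(x_0)\le0\}.$$

**Networks.** We write $\xi$ for the isonormal process on the Hilbert space at hand, that is, the centered Gaussian process with $\mathbb E\,\xi(u)\xi(v)=\langle u,v\rangle$. Let $\Psi(v)=\max(0,\xi(v))$, regarded as a vector in $L^2$. The map $\Psi$ is 1-Lipschitz. Writing $\hat v=v/\|v\|$, we have up to an isometry (Daniely et al., 2016)

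$$\Psi(v)=\|v\|\bigoplus_{j\ge0}\sqrt{b_j}\,\hat v^{\otimes j},\qquad\sum_jb_jt^j=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.\tag{2}$$

The second derivative of this series is $1/(2\pi\sqrt{1-t^2})$, so $b_j\ge cj^{-5/2}$ for even $j\ge2$.

In the limit of infinite width, each channel of a random network is a Gaussian process $\xi(\Phi_p(x))$, where $p$ is the pixel (Yang, 2019). We use the layers of De Palma et al. (2021), with pooling and flattening normalized as averages. They act on the feature maps as follows.

- **Input layer:** $\Phi_p(x)=\sigma_b\oplus\sigma_W(x_{p+q})_{q\in\mathcal P}$, where the patch $\mathcal P$ contains $0$.
- **Convolutional layer:** $\Phi'_p=\sigma_b\oplus\sigma_W\bigoplus_{q\in\mathcal P}\Psi(\Phi_{p+q})$, again with $0\in\mathcal P$.
- **Skipped connection:** after a convolutional layer, $\Phi'_p$ is the direct sum of $\Phi_p$ and the feature of an earlier layer on the same grid.
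- **Pooling:** $\Phi'_p$ is the average of $\Phi_q$ over a square block of pixels.
- **Flattening layer:** $\Phi'=\sigma_b\oplus\sigma_WN_f^{-1}\bigoplus_p\Psi(\Phi_p)$, where the grid has $N_f\times N_f$ pixels.
- **Dense layer:** $\Phi'=\sigma_b\oplus\sigma_W\Psi(\Phi)$.

The flattening is followed by at least one dense layer. A *fully connected* network applies at least one dense layer to $\sigma_b\oplus\sigma_Wx$, and has $N_f=N$. The output is $\phi(x)=\xi(\Phi(x))$, where $\Phi$ is the last feature map, and its covariance is denoted by $K$.

The depth, the patches and the parameters $\sigma_W>0$, $\sigma_b\ge0$ of each layer do not depend on $N$. The pooling blocks may grow, provided that $N_f\ge N^\theta$ for a fixed $\theta>0$.

**Training.** Let $x^1,\dots,x^M\in\mathbb R^n$ be arbitrary inputs, labeled by a target function $f^*$. A *trained network* is a function

$$f=\phi+S(f^*-\phi),\qquad(Sg)(x)=\sum_{i=1}^Ms_i(x)\,g(x^i),\tag{3}$$

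with deterministic continuous coefficients $s_i$. There are two main examples.

For Bayesian inference, $S$ is the orthogonal projection onto the span of the $K(\cdot,x^i)$ in the reproducing kernel Hilbert space (RKHS) of $K$, and $f$ is a sample from the posterior. If $f^*=\langle v^*,\Phi(\cdot)\rangle$ and $\Pi^\perp$ projects onto the orthogonal complement of the $\Phi(x^i)$, then

$$f(x)-f^*(x)=\xi(\Pi^\perp\Phi(x))-\langle v^*,\Pi^\perp\Phi(x)\rangle.\tag{4}$$

Gradient descent on the square loss at infinite width also has the form (3), for any number of steps and any fixed sequence of batches (Jacot et al., 2018; Lee et al., 2019). For stable step sizes, $I-S$ is a product of contractions of the RKHS of the neural tangent kernel $\Theta\succeq K$.

In both cases, with $\Theta=K$ in the first, $f(x)$ has variance at most $\Theta(x,x)$ and mean at most $2\|f^*\|_\Theta\sqrt{\Theta(x,x)}$ in absolute value. Thus $\mathbb Ef(x)^2$ is bounded on $[0,1]^n$, uniformly in the training set, whenever the target has bounded RKHS norm.

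**Constants.** We fix a failure probability $\delta\in(0,1)$. The positive constants $c,C,\varepsilon_0$ may depend on $X$, the architecture, $\alpha$ and $\delta$, but not on $N$, $M$ or $\varepsilon$. We take $\varepsilon_0$ small enough and $N$ larger than a constant of the same kind.

## 3 Theoretical Results

We begin with untrained networks.

**Theorem 1** (adversarial deformations of random networks). *With probability at least $1-\delta$,*

$$c\,(\ln N)^{-3/2}\le R_1(\phi)\le C\,(\ln N)^{-3/2}.$$

*With the same probability, $R_\alpha(\phi)\ge c$ if $1<\alpha\le2$, and $R_\alpha(\phi)\le N^{-c}$ if $0<\alpha<1$.*

The lower bounds are proved in Section 3.1 and the upper bounds in Appendix A.

*Remark 1.* The exponent $3/2$ is due to the edge. For a nonzero scene that is Lipschitz everywhere, the same proof gives $R_1(\phi)\ge c(\ln N)^{-1/2}$.

The next theorem, proved in Appendix B, is the main lower bound on the cost of training. Its second part allows the training inputs to depend on the network, as in adversarial training. A *query* reveals $\xi(v)$ for one vector $v$, chosen using the earlier answers. Values and directional derivatives of $\phi$ are examples.

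**Theorem 2** (adversarial deformations survive training). *Let $M\ge2$ and $B\ge1$. For a constant $C$ independent of $B$, let*

$$\varepsilon_*=\begin{cases}C\,B^2\,(\ln N)^{-3/2}&\text{if }M\le N_f^{1/4},\\ C\,B^{4/3}\,(\ln M)^{2/3}/\ln N&\text{otherwise,}\end{cases}$$

*and suppose that $\varepsilon_*\le\varepsilon_0$.*

1. *Let $f$ be a network trained on $M$ inputs, with $\mathbb Ef(x)^2\le B^2$ on $\mathcal O_{\varepsilon_*}$. With probability at least $1-\delta$, $f$ takes both signs on $\mathcal O_{\varepsilon_*}$, and hence $R_1(f)\le\varepsilon_*$.*
2. *Let $f$ be the sum of $\phi$ and any function computed from $M$ adaptive queries. With probability at least $1-\delta$, we have $\sup f-\inf f>B$ on $\mathcal O_{\varepsilon_*}$.*

The following converse is proved in Appendix C.

**Theorem 3** (robustness from data augmentation). *Consider a fully connected network without biases, and let $B\ge1$. For every $0<\varepsilon\le\varepsilon_0$ there is a set of $M$ inputs in $\mathcal O_\varepsilon$, with*

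$$\ln M\le3\ln N+C_B\,(\varepsilon\ln N)^{3/2}\sqrt{\ln(1/\varepsilon)},$$

*that has the following property. For every target $f^*$ of RKHS norm at most $B$, the Bayesian network satisfies $|f-f^*|\le1/2$ on all of $\mathcal O_\varepsilon$ with probability at least $1-\delta$.*

**Corollary 1** (sample complexity of robustness). *Consider a Bayesian fully connected network without biases. Fix $\varepsilon\le\varepsilon_0$ and $B$, and let the target have RKHS norm at most $B$ and satisfy $f^*\ge1$ on $\mathcal O_\varepsilon$.*

1. *A number of examples independent of $N$ suffices to ensure $\mathbb P(f(x)>0)\ge1-\delta$ for each $x\in\mathcal O_\varepsilon$.*
2. *The least number of examples that ensures $\mathbb P(f>0\text{ on }\mathcal O_\varepsilon)\ge1/2$ is $\exp(\Theta((\ln N)^{3/2}))$.*

*Proof.* By Lemma 2 below and the Arzelà–Ascoli theorem, $\mathcal O_\varepsilon$ has an $r$-net whose size is independent of $N$. After training on it, (4) and Lemma 1 give $\mathbb E(f(x)-f^*(x))^2\le C(1+B^2)r^2$. A small $r$ gives the first claim. The second follows from Theorems 2 and 3 with $\delta=1/4$. ∎

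*Remark 2.* Such targets exist: a constant multiple of $K(\cdot,x_0)$ is one. The obstruction comes from the randomness that the network retains from its prior or initialization. Labels that grow with $N$ can drown this randomness, and the factor $B$ in Theorem 2 accounts for that.

Rougher images are more vulnerable. We prove the following in Appendix D.

**Theorem 4** (textures). *Let $0<H<1/2$. Suppose that $X$, instead of being a cartoon, is $H$-Hölder and satisfies (1) with $|h|^{2H}$ in place of $|h|$. There is $c>0$ such that both conclusions of Theorem 2 hold with $\varepsilon_*=N^{-c}$ whenever $\ln M\le N^c$ and $B\le N^c$.*

A Weierstrass function of $t$ with exponent $H$, rescaled to $[0,1]$, is an example of such a scene.

### 3.1 Proof of Theorem 1, Part I

We use two standard facts about centered Gaussian processes throughout. The *Sudakov–Fernique inequality* says that if $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Z_s-Z_t)^2$ for all $s,t$, then $\mathbb E\sup Y\le\mathbb E\sup Z$. The *Borell–TIS inequality* says that $\sup Z$ deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2\sigma^2}$, where $\sigma^2=\sup_t\mathbb EZ_t^2$.

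The next two lemmas are proved in Appendix E.

**Lemma 1.** *We have $\|\Phi(x)-\Phi(y)\|\le C\|x-y\|$, and there is a linear map $A$ with $\|A\|\le C$ and $A\Phi(x)=P_{N_f}x$. Moreover, $c\le\|\Phi(x_\tau)\|\le C$ for every deformation. The same holds for the feature map $\Phi_-$ that enters the last dense layer.*

**Lemma 2.** *For all deformations $\tau,\tau'$ and all integers $k\ge1$,*

$$\|X_\tau-X_{\tau'}\|\le C\|\tau-\tau'\|_{L^2(\mathbb T^2)}+C\|(\tau-\tau')\circ\gamma\|_{L^2(\mathbb T)}^{1/2},\qquad\|X_\tau-P_kX_\tau\|\le Ck^{-1/2}.$$

Define the Gaussian width

$$w_\alpha(\varepsilon)=\mathbb E\sup_{|\tau|_\alpha\le\varepsilon}\xi(x_\tau).$$

Lemma 1 and Sudakov–Fernique give $\mathbb E\sup_{|\tau|_\alpha\le\varepsilon}|\phi(x_\tau)-\phi(x_0)|\le Cw_\alpha(\varepsilon)$. Also $\mathbb P(|\phi(x_0)|\le r)\le Cr$. Markov's inequality with $r=\sqrt{w_\alpha(\varepsilon)}$ yields

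$$\mathbb P(R_\alpha(\phi)<\varepsilon)\le C\sqrt{w_\alpha(\varepsilon)}.$$

It therefore suffices to prove that, for $\varepsilon\le1/2$,

$$w_1(\varepsilon)\le C\sqrt\varepsilon\,(\ln N)^{3/4},\qquad w_\alpha(\varepsilon)\le C\sqrt\varepsilon\quad(\alpha>1).\tag{5}$$

For $\alpha=1$, Dudley's entropy bound gives the wrong power of the logarithm, and we need a finer tool.

**Theorem** (ellipsoid theorem; Talagrand, 2021, Section 4.1). *Let $d\in\{1,2\}$, and let $\mathcal E$ be an ellipsoid in a Hilbert space whose $i$-th semiaxis is at most $a\,i^{-1/d}$. There are nested partitions $\mathcal A_j$ of $\mathcal E$, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that the cells $A_j(t)$ containing any $t\in\mathcal E$ satisfy*

$$\sum_{j\ge0}\left(2^{j/d}\operatorname{diam}A_j(t)\right)^2\le Ca^2.$$

By Fourier expansion, the Sobolev $H^1(\mathbb T^d)$ ball of radius $C\varepsilon$ is such an ellipsoid in $L^2$, with $a\le C'\varepsilon$. Apply the theorem to $\tau$ with $d=2$ and to $\tau\circ\gamma$ with $d=1$, and intersect the partitions. We obtain nested partitions of $\{|\tau|_1\le\varepsilon\}$ with at most $2^{2^{j+1}}$ cells.

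By Lemma 2, the images in the $j$-th cell of $\tau$ form a set of diameter $d_j\le C(u_j+\sqrt{v_j})$, where

$$\sum_j2^ju_j^2\le C\varepsilon^2,\qquad\sum_j4^jv_j^2\le C\varepsilon^2.$$

Let $J=\lceil2\log_2N\rceil$. Hölder's inequality gives

$$\sum_{j\le J}2^{j/2}d_j\le C\varepsilon J^{1/2}+C\sqrt\varepsilon\,J^{3/4}.\tag{6}$$

Choose one image in each cell of level $J$. The generic chaining bound (Talagrand, 2021, Chapter 2) says that the expected maximum of $\xi$ over these images is at most $C\sup_\tau\sum_{j\le J}2^{j/2}d_j$. Every other image is within $C\sqrt\varepsilon\,2^{-J/2}\le C\sqrt\varepsilon/N$ of a chosen one. Since the input space has dimension $N^2$, this adds at most $C\sqrt\varepsilon$. The first bound in (5) follows. For a Lipschitz scene the terms $v_j$ are absent, which gives Remark 1.

Now let $\alpha>1$. For $0<\ell\le1$, the torus is covered by $C\ell^{-2}$ balls of radius $\ell$, and $\Gamma$ by $C\ell^{-1}$ such balls. Rounding $\tau$ and $\nabla\tau$ at the center of a ball determines $\tau$ on it up to $C\varepsilon\ell^\alpha$, with at most $(2/\ell)^C$ possibilities.

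For $0<r\le1$, take $\ell^\alpha=r$ on the torus and $\ell^\alpha=r^2$ on $\Gamma$. By Lemma 2, the images have a $C\sqrt\varepsilon\,r$-net of log-cardinality at most $Cr^{-2/\alpha}\ln(2/r)$. Dudley's entropy bound gives

$$w_\alpha(\varepsilon)\le C\sqrt\varepsilon\int_0^1r^{-1/\alpha}\sqrt{\ln(2/r)}\,dr\le C\sqrt\varepsilon.\qquad∎$$

## 4 Discussion

Restricting the adversary to deformations slows the loss of robustness from a power of the resolution to a power of its logarithm, but does not stop it. One edge is enough. The same logarithm then governs the cost of training: a network can be accurate under every distribution of deformations after $O(1)$ examples, and still need superpolynomially many to become robust.

The results concern infinite width and the kernel regime, and do not cover feature learning. The matching upper bound is proved only for Bayesian fully connected networks without biases. It is sharp for fixed $\varepsilon$, while a factor $\sqrt{\ln(1/\varepsilon)}$ remains in the exponent when $\varepsilon\to0$. We have not determined the exponents for $\alpha<1$ or for textures.

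The proofs also indicate which parts of the architecture matter. The attack uses the $\ln N_f$ scales that survive pooling, and the superpolynomial bound uses a dense nonlinear layer after the flattening. Networks with global pooling, or without such a layer, are natural candidates for avoiding this cost.

## A Proof of Theorem 1, Part II

The adversarial deformations will be shears $\tau_g(s,t)=(0,g(s))$. We write $x_g$ for $x_{\tau_g}$, and put

$$\rho(g,g')^2=\int_E|g-g'|.$$

For $\|g\|_\infty\le1$, let $W_E(g)$ be the white noise mass of $\{(s,t):s\in E,\ -1<t<g(s)\}\subset\mathbb T\times\mathbb R$. Its increments have variance $\rho^2$.

**Lemma 3.** *For $0<\varepsilon\le1$ and every integer $J\ge1$ there is a family $\mathcal G$ of $\varepsilon$-Lipschitz functions on $\mathbb T$, bounded by $\varepsilon4^{-J}$, such that $\ln|\mathcal G|\le16^J$ and*

$$\mathbb E\max_{g\in\mathcal G}W_E(g)\ge c\sqrt\varepsilon\,J^{3/4}.$$

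*Proof.* Suppose first that $E=\mathbb T$. Consider the 4-adic intervals of lengths $4^{-j}$, for $J\le j<2J$. There are fewer than $16^J$ of them. The tent $\Delta_I(s)=\operatorname{dist}(s,\mathbb T\setminus I)$ has integral $|I|^2/4$, and has constant slope $\pm1$ on each child of $I$.

Let $a=\varepsilon/(4\sqrt J)$. Given signs $\sigma=(\sigma_I)$, define

$$g_\sigma=a\sum_{I\text{ active}}\sigma_I\Delta_I.$$

The longest intervals are active. Any other interval is active if its parent is active and the terms of its strict ancestors have total slope at most $\varepsilon/2$ on it in absolute value. Then $g_\sigma$ is $\varepsilon$-Lipschitz and bounded by $\varepsilon4^{-J}$.

Let $\sigma^I$ be the list of signs of $I$ and its ancestors. Take independent standard Gaussians $Z(I,\sigma^I)$, one for each interval and each list, and put

$$Y(\sigma)=\sum_{I\text{ active}}|I|\,Z(I,\sigma^I).$$

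Given $\sigma$ and $\sigma'$, let $\mathcal M$ consist of the active intervals on which the signs differ while agreeing on all strict ancestors. Activity of such an interval is the same for $\sigma$ and $\sigma'$. These intervals are disjoint, and all terms that differ between $Y(\sigma)$ and $Y(\sigma')$ belong to their subintervals. Since $\sum_{I'\subsetneq I}|I'|^2\le|I|^2/3$, we obtain

$$\mathbb E(Y(\sigma)-Y(\sigma'))^2\le\frac83\sum_{I\in\mathcal M}|I|^2,\qquad\int|g_\sigma-g_{\sigma'}|\ge\sum_{I\in\mathcal M}\frac{2a}4\left(|I|^2-\frac{|I|^2}3\right)=\frac a3\sum_{I\in\mathcal M}|I|^2.$$

By Sudakov–Fernique, $\mathbb E\max W_{\mathbb T}(g_\sigma)\ge\sqrt{a/8}\;\mathbb E\max Y$.

Choose the signs from the longest intervals to the shortest, each time taking the larger of the two available variables $Z(I,\sigma^I)$. The chosen signs are independent and uniform. Given the earlier generations, which determine whether $I$ is active, the chosen variable has mean $1/\sqrt\pi$.

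Along the ancestors of $I$, the slope is a stopped simple random walk with step $a$. By Kolmogorov's inequality, $I$ is inactive with probability at most $Ja^2/(\varepsilon/2)^2=1/4$. Each generation has total length one, so $\mathbb E\max Y\ge3J/(4\sqrt\pi)$. This proves the claim for $E=\mathbb T$.

For general $E$ we have $\int_{\mathbb T}W_{E+z}(g)\,dz=|E|\,W_{\mathbb T}(g)$. Hence some $z$ satisfies $\mathbb E\max W_{E+z}\ge|E|\,\mathbb E\max W_{\mathbb T}$, and a translate of the family has the required property. ∎

Let $\varepsilon\le\varepsilon_0$. From now on, $\mathcal G$ is the family given by Lemma 3 with $\varepsilon/4$ in place of $\varepsilon$ and $J=\lfloor\frac12\log_{16}N_f\rfloor$. Thus

$$|\tau_g|_1\le\varepsilon/2,\qquad\|g\|_\infty\le\varepsilon N_f^{-1/4},\qquad\ln|\mathcal G|\le N_f^{1/2}.$$

For any two shears of norm at most $\varepsilon_0$, (1) and Lemma 2 give

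$$\rho(g,g')\le C\|P_{N_f}(x_g-x_{g'})\|+CN_f^{-1/2},\qquad\|x_g-x_{g'}\|\le C\|g-g'\|_\infty^{1/2}.\tag{7}$$

**Lemma 4.** *Suppose that vectors $(v_g)_{g\in\mathcal G}$ satisfy $\rho(g,g')\le C\|v_g-v_{g'}\|+CN_f^{-1/2}$. Then*

$$\mathbb E\max_g\xi(v_g)\ge c\sqrt\varepsilon\,(\ln N)^{3/4}-2.$$

*Proof.* Add to each $\xi(v_g)$ an independent centered Gaussian of variance $1/N_f$. This raises the expected maximum by at most $\sqrt{2\ln|\mathcal G|/N_f}\le2$. The new increments have variance at least $c\rho^2$, so Sudakov–Fernique and Lemma 3 apply. Finally, $J\ge c\ln N$. ∎

By (7) and Lemma 1, we can take $v_g=\Phi(x_g)$. Let $\varepsilon=C(\ln N)^{-3/2}$ with $C$ large. The variances are bounded, so Borell–TIS, applied to $\phi$ and $-\phi$, shows that $\phi(x_g)$ takes both signs with probability at least $1-\delta$. Hence $R_1(\phi)\le\varepsilon$. For $\alpha<1$, the same shears satisfy $|\tau_g|_\alpha\le C\|g\|_\infty^{1-\alpha}\le N^{-c}$. ∎

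## B Proof of Theorem 2

The proof rests on the following bound, which holds after removing any low-dimensional subspace of features.

**Theorem 5** (residual fluctuations). *Let $V$ be a subspace of dimension at most $M$, where $M\ge2$, and let $\zeta(x)=\xi((I-\Pi_V)\Phi(x))$, where $\Pi_V$ is the orthogonal projection. For $\varepsilon\le\varepsilon_0$,*

$$\mathbb E\sup_{\mathcal O_\varepsilon}\zeta\ge c\,\frac{(\varepsilon\ln N)^{3/4}}{\sqrt{\ln M}}-C.\tag{8}$$

*If $M\le N_f^{1/4}$, the same bound holds without the denominator.*

*Proof of Theorem 2.* For the first part, let $V$ be the span of the $\Phi(x^i)$. By (3), $f-\mathbb Ef$ is the sum of $\zeta$ and an independent centered process. Jensen's inequality and Theorem 5 give $\mathbb E\sup_{\mathcal O_{\varepsilon_*}}(f-\mathbb Ef)\ge C'B$, where $C'$ can be made arbitrarily large through the constant in $\varepsilon_*$. The absolute mean and the standard deviation of $f(x)$ are at most $B$. Borell–TIS, applied to $\pm(f-\mathbb Ef)$, proves the claim.

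For the second part, condition on the queries and their answers, and let $V$ be the span of the queried vectors. By induction on the queries, $\xi$ is still isonormal on $V^\perp$. Thus $f$ is the sum of $\zeta$ and a fixed function.

Anderson's inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Applied to the functions of oscillation at most $B$ on $\mathcal O_{\varepsilon_*}$, it gives

$$\mathbb P(\sup f-\inf f\le B)\le\mathbb P(\sup\zeta-\inf\zeta\le B)\le\mathbb P(\sup\zeta-\zeta(x_0)\le B).$$

By Theorem 5 and Borell–TIS, the last probability is at most $\delta$. ∎

To prove Theorem 5, we place copies of $\mathcal G$ around many coarse shears.

**Lemma 5.** *For every integer $k\ge C$ there are at least $e^{ck}$ functions $G$, with $|\tau_G|_1\le\varepsilon/2$ and $\|G\|_\infty\le\varepsilon/k$, any two of which differ by at least $c\varepsilon/k$ on a subset of $E$ of measure at least $c$.*

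*Proof.* Split $\mathbb T$ into $k$ equal intervals. At least $k|E|/2$ of them satisfy $|E\cap I|\ge|E|/(2k)$. On each, $\Delta_I\ge|E|/(8k)$ outside a set of measure $|E|/(4k)$. The Varshamov–Gilbert bound gives $e^{ck}$ sign patterns on these intervals, any two of which differ in at least one eighth of the positions. Take $G=\frac\varepsilon4\sum\sigma_I\Delta_I$. ∎

*Proof of Theorem 5.* Suppose first that $M\le N_f^{1/4}$. By (7), $\|\Phi(x_g)-\Phi(x_0)\|\le CN_f^{-1/8}$ for $g\in\mathcal G$. Therefore

$$\mathbb E\max_g\xi(\Pi_V\Phi(x_g))\le C\sqrt M\,N_f^{-1/8}\le C.$$

Subtracting this from the bound of Lemma 4 proves the last claim.

The left side of (8) is nonnegative. We may therefore assume that $\varepsilon\ge1/\ln N$ and $\ln M\le(\ln N)^{3/2}$, since otherwise (8) is trivial.

*Step 1: normalized features.* Let $r(x)=\|\Phi_-(x)\|$ and $u(x)=\Phi_-(x)/r(x)$. By Lemma 1, $u$ is Lipschitz on $\mathcal O_\varepsilon$, and $Au(x)=P_{N_f}x/r(x)$.

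Shears preserve $\int X$, which is positive by (1). Integrating the last identity over $\mathbb T^2$ thus gives $|1/r(x)-1/r(y)|\le C\|u(x)-u(y)\|$ for sheared images $x,y$. It follows that

$$c\|P_{N_f}(x-y)\|\le\|u(x)-u(y)\|\le C\|x-y\|.\tag{9}$$

*Step 2: separated clusters.* Apply Lemma 5 with $k=\lceil C\ln M\rceil$ to obtain $M^2$ functions $G_i$. Define

$$\mathcal C_i=\{u(x_{G_i+g}):g\in\mathcal G\}.$$

All these images lie in $\mathcal O_\varepsilon$. The quantity $k/\varepsilon$ is at most a power of $\ln N$. Hence (7) and (9) give

$$\|u-u'\|^2\ge c\varepsilon/k\ \text{ for different clusters},\qquad\|u-u'\|^2\le CN_f^{-1/4}\ \text{ within a cluster}.$$

All inner products $\langle u,u'\rangle$ are nonnegative because $\varepsilon_0$ is small. Let $D=\lceil Ck^2/\varepsilon\rceil$ with $C$ large, and put

$$F(u)=\bigoplus_{D\le j\le2D}\sqrt{b_j}\,u^{\otimes j}.$$

Then $\|F(u)\|\le1$, and for different clusters

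$$0\le\langle F(u),F(u')\rangle\le e^{-cD\varepsilon/k}\le M^{-2}.\tag{10}$$

Within a cluster we have $\|u-u'\|^2\le1/D$. Therefore

$$\|F(u)-F(u')\|^2=2\sum_{D\le j\le2D}b_j\left(1-\langle u,u'\rangle^j\right)\ge cD^{-1/2}\|u-u'\|^2.\tag{11}$$

*Step 3: reduction to these degrees.* Expand the last dense layer by (2). Let $Q$ project onto the degrees between $D$ and $2D$, so that $Q\Phi(x)=\sigma_Wr(x)F(u(x))$. Put $V'=QV$.

The range of the orthogonal projection $Q-\Pi_{V'}$ is orthogonal to $V$. Hence $\xi((Q-\Pi_{V'})\Phi(x))$ is a conditional expectation of $\zeta(x)$. Jensen's inequality and $r(x)\ge c$ give, for every $i$,

$$2\,\mathbb E\sup\zeta+C\ge\mathbb E\sup|\zeta|\ge c\,\mathbb E\max_{u\in\mathcal C_i}\xi((I-\Pi_{V'})F(u)).\tag{12}$$

*Step 4: a cluster missed by $V'$.* Let $u_i$ maximize $\|\Pi_{V'}F(u)\|$ over $\mathcal C_i$. By (10), the Gram matrix of the $M^2$ vectors $F(u_i)$ has norm at most 2. Summing over an orthonormal basis of $V'$ gives

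$$\sum_i\|\Pi_{V'}F(u_i)\|^2\le2M.$$

Some cluster therefore satisfies $\|\Pi_{V'}F(u)\|^2\le2/M$ at all its points. Since $\dim V'\le M$, on this cluster $\mathbb E\max\xi(\Pi_{V'}F(u))\le\sqrt2$.

By (7), (9) and (11), Lemma 4 applies to $v_g=D^{1/4}F(u(x_{G_i+g}))$. The last expectation in (12) is thus at least

$$cD^{-1/4}\sqrt\varepsilon\,(\ln N)^{3/4}-C.$$

Since $D^{-1/4}\ge c\,\varepsilon^{1/4}/\sqrt{\ln M}$, this proves (8). ∎

## C Proof of Theorem 3

We first approximate the increments of $\Phi$ by a subspace of small dimension, and then replace that subspace by training examples. Put $\lambda=\ln(1/\varepsilon)$. We may assume $\lambda\ge4$.

### C.1 Tensor Powers of the Deformed Images

**Lemma 6.** *Let $D\ge2$ and $0\le j\le D$. There is a subspace $V_j\subset(\mathbb R^n)^{\otimes j}$ such that $\operatorname{dist}(\hat x^{\otimes j},V_j)\le D^{-2}$ for all $x\in\mathcal O_\varepsilon$, and*

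$$\ln\dim V_j\le C\sqrt{\varepsilon D\lambda}+C\lambda\ln D.$$

*Proof.* Let $r^2=\sqrt{\varepsilon/(D\lambda)}$. The functions on $\mathbb T^d$ with Lipschitz norm at most $C\varepsilon$ have an $h$-net in the uniform norm of log-cardinality at most $C(1+(\varepsilon/h)^d)$ (Kolmogorov and Tikhomirov, 1959). We can therefore split $\{|\tau|_1\le\varepsilon\}$ into at most $\exp(C+C\varepsilon/r^2)$ cells, each with a center $\tau_c$ such that

$$\|\tau-\tau_c\|_\infty\le r,\qquad\|(\tau-\tau_c)\circ\gamma\|_\infty\le r^2.$$

Fix a cell. Lemma 2 gives $\|x_\tau-x_{\tau_c}\|\le Cr$. The curve $\Gamma_\tau=(\mathrm{id}+\tau)(\Gamma)$ lies in the $r^2$-neighborhood $\mathcal N$ of $\Gamma_{\tau_c}$.

For $i\ge1$, start with dyadic squares of side comparable to $2^{-i}r$. Subdivide those meeting $\mathcal N$ until their side is comparable to $4^{-i}r^2$. At most $C(1/\ell+r^2/\ell^2)$ squares of side $\ell$ meet $\mathcal N$, so the final partition has at most $C16^i/r^2$ squares. Those meeting $\Gamma_\tau$ have total area at most $C4^{-i}r^2$. On the others, $X_\tau$ oscillates by at most $C2^{-i}r$. Thus $X_\tau$ is within $C2^{-i}r$ of the functions that are constant on these squares.

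Project these spaces by $P_N$, and add to each the earlier ones and $x_{\tau_c}$. Since $\|x_\tau\|\ge c$, we obtain nested subspaces $U_0=\operatorname{span}(x_{\tau_c})\subset U_1\subset\cdots$ with

$$\dim U_i\le C16^i/r^2,\qquad\operatorname{dist}(\hat x_\tau,U_i)\le C2^{-i}r.$$

Their union contains all the images of the cell. Choose an orthonormal basis adapted to them. Give cost $\omega(e_0)=0$ to the basis vector $e_0\in U_0$, and cost $\omega(e)=\lambda+4i$ to the basis vectors in $U_i\ominus U_{i-1}$. Then

$$\sum_{e\ne e_0}\exp(-\omega(e))\le C\varepsilon/r^2.$$

The symmetric tensors of order $j$ have an orthonormal basis indexed by multisets of $j$ basis vectors. Keep the multisets of total cost at most $\Lambda$. A multiset is determined by the multiplicities of the $e\ne e_0$, so the number kept is at most

$$\exp(\Lambda)\prod_{e\ne e_0}\frac1{1-\exp(-\omega(e))}\le\exp(\Lambda+C\varepsilon/r^2).$$

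The squared coefficient of $\hat x_\tau^{\otimes j}$ on a multiset is the probability of obtaining it from $j$ independent draws with law $\mathbb P(e)=\langle\hat x_\tau,e\rangle^2$. Since $\lambda\ge4$, one draw satisfies

$$\mathbb E\exp(\omega/\lambda)\le1+\sum_{i\ge1}C4^{-i}r^2\exp(1+i)\le1+Cr^2.$$

By Markov's inequality, the discarded squared norm is at most $\exp(-\Lambda/\lambda+CDr^2)$. This is at most $D^{-4}$ for $\Lambda=C\lambda(Dr^2+\ln D)$.

Let $V_j$ be the span of the tensors kept for all the cells. The dimension bound follows from $\varepsilon/r^2=\lambda Dr^2=\sqrt{\varepsilon D\lambda}$. ∎

### C.2 Increments of the Feature Map

Up to a constant factor, which we omit,

$$\Phi(x)=\|x\|\bigoplus_j\sqrt{c_j}\,\hat x^{\otimes j}.$$

Here $\kappa(t)=\sum c_jt^j$ is an iterate of $\kappa_1(t)=2\sum b_jt^j$, and $\sum c_j=\sum jc_j=1$. Since $\kappa_1(t)\ge t$, the map $\Phi$ is 1-Lipschitz.

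We have $1-\kappa_1'(t)=\arccos(t)/\pi$, so the chain rule gives $1-\kappa'(t)\le C\sqrt{1-t}$. At $t=1-1/D$ this implies

$$\sum_{j>D}jc_j\le CD^{-1/2}.$$

Let $T_j=\|x\|\hat x^{\otimes j}-\|y\|\hat y^{\otimes j}$, for $x,y\in\mathcal O_\varepsilon$. The inequality $1-t^j\le j(1-t)$ gives $\|T_j\|^2\le j\|x-y\|^2$ for $j\ge1$. The part of $\Phi(x)-\Phi(y)$ of degree above $D$ thus has norm at most $CD^{-1/4}\|x-y\|$.

For $j\le D$, write

$$T_j=(\|x\|-\|y\|)\,\hat x^{\otimes j}+\|y\|\sum_{i=1}^j\hat x^{\otimes(i-1)}\otimes(\hat x-\hat y)\otimes\hat y^{\otimes(j-i)}.$$

We have $\|y\|\,\|\hat x-\hat y\|\le2\|x-y\|$. By Lemma 6, $T_j$ is therefore within $(1+4j)D^{-2}\|x-y\|$ of

$$V_j+\sum_{i=1}^jV_{i-1}\otimes\mathbb R^n\otimes V_{j-i}.$$

Let $U$ be the direct sum of these spaces, and $d=\dim U$. Every normalized increment $(\Phi(x)-\Phi(y))/\|x-y\|$ has norm at most one and is within $\eta=CD^{-1/4}$ of $U$, where we take $C\ge1$. Moreover,

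$$\ln d\le2\ln N+C\sqrt{\varepsilon D\lambda}+C\lambda\ln D.\tag{13}$$

### C.3 Choice of the Training Set

Choose normalized increments one at a time, each at distance more than $4\eta$ from the span of the previous ones, for as long as possible.

After $m\ge2d$ steps, their Gram determinant exceeds $(16\eta^2)^m$. The $d$ largest eigenvalues of the Gram matrix sum to at most $m$. The others sum to at most $m\eta^2$, because all the vectors are within $\eta$ of $U$. The inequality of arithmetic and geometric means gives

$$(16\eta^2)^m<(m/d)^d(2\eta^2)^{m-d}.$$

Thus $8^{m/d}<(m/d)\sqrt D$, and the procedure stops after at most $dD$ steps.

Train on $x_0$ and on both endpoints of each chosen increment, so that $M\le2dD+1$. The map $\Pi^\perp\Phi$ in (4) vanishes at $x_0$ and is $4\eta$-Lipschitz on $\mathcal O_\varepsilon$. Sudakov–Fernique, (5) and Lemma 2 yield

$$\mathbb E\sup_{\mathcal O_\varepsilon}|f-f^*|\le C\eta\left(w_1(\varepsilon)+B\sqrt\varepsilon\right)\le C_BD^{-1/4}\sqrt\varepsilon\,(\ln N)^{3/4}.$$

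For $D=2+\lceil C_B'\varepsilon^2(\ln N)^3\rceil$ this is at most $\delta/2$, and Markov's inequality gives the required accuracy.

If $\varepsilon\ge(\ln N)^{-2}$, then $\lambda\ln D=O((\ln\ln N)^2)$, and (13) gives the bound on $M$. If $\varepsilon<(\ln N)^{-2}$, train on $x_0$ alone. The same estimate holds with $\eta=1$, and its right side tends to zero. ∎

## D Proof of Theorem 4

Lemma 1 still holds. For shears, Hölder continuity replaces Lemma 2 with

$$\|x_g-x_{g'}\|\le C\|g-g'\|_\infty^H,\qquad\|X_{\tau_g}-P_{N_f}X_{\tau_g}\|\le CN_f^{-H}.$$

The hypothesis also gives $\|X_{\tau_g}-X_{\tau_{g'}}\|^2\ge c\int_E|g-g'|^{2H}$.

Let $\beta>0$ be a small constant, let $\varepsilon=N^{-\beta}$, and suppose that $\ln M,B\le N^\beta$. Repeat the proof of (8), with $k=\lceil C\ln M\rceil$ as before. Replace $\mathcal G$ by the family of Lemma 5 with parameter $k_1=\lceil N_f^{1/2}\rceil$.

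For small $\beta$ we have $k=o(k_1)$ and $1/N_f=o(\varepsilon/k_1)$. By (9), distinct points of a cluster are then at distance comparable to $(\varepsilon/k_1)^H$, and different clusters are at distance at least $c(\varepsilon/k)^H$.

Take $D=\lceil Ck(k/\varepsilon)^{2H}\rceil\le CN^{3\beta}$. Then (10) holds. For small $\beta$ the squared diameter of a cluster is at most $1/D$, so (11) holds too.

Steps 3 and 4 are unchanged, except that Lemma 4 is replaced by Sudakov's minoration: $m$ vectors at mutual distance at least $a$ have Gaussian width at least $ca\sqrt{\ln m}$. We obtain

$$\mathbb E\sup_{\mathcal O_\varepsilon}\zeta\ge cD^{-1/4}(\varepsilon/k_1)^H\sqrt{k_1}-C\ge cN^{-2\beta+\theta(1-2H)/4}-C\ge N^{2\beta}$$

for small $\beta$. This exceeds any constant multiple of $B$, and the proof of Theorem 2 applies. ∎

## E Lemmas

### E.1 Proof of Lemma 1

Measure the features of a layer by their root mean square norm over the pixels. In this norm each layer is Lipschitz with a constant independent of $N$. For pooling, this is Jensen's inequality. The features of the zero image are bounded, which gives both upper bounds.

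The projection of $\max(0,\xi(v))$ onto the linear functionals of $\xi$ is $\xi(v)/2$. Thus $\Psi$ has a linear left inverse of norm 2.

By induction, each layer before the flattening admits a bounded linear map, the same for all pixels, that sends $\Phi_p(x)$ to the average of $x$ over the pixel $p$. In the input layer, select the component $q=0$. In a convolutional layer, select that component and invert $\Psi$. In a skipped connection, select the first summand. Pooling commutes with the map. Inverting $\Psi$ in the flattening and dense layers then gives $A$.

Finally, the Jacobian of $\mathrm{id}+\tau$ is at least $1/4$, so

$$C\|\Phi(x_\tau)\|\ge\|P_{N_f}x_\tau\|\ge\int X_\tau\ge\frac14\int X>0.$$

The same argument applies to $\Phi_-$. ∎

### E.2 Proof of Lemma 2

The maps $\psi_t=\mathrm{id}+(1-t)\tau+t\tau'$, for $0\le t\le1$, are uniformly bi-Lipschitz homeomorphisms. By the area formula, the set $\Sigma=\{\psi_t(\gamma(s)):s\in\mathbb T,\ 0\le t\le1\}$ has area at most

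$$C\int_{\mathbb T}|(\tau-\tau')\circ\gamma|\le C\|(\tau-\tau')\circ\gamma\|_{L^2(\mathbb T)}.$$

On $\Sigma$ we use $|X_\tau-X_{\tau'}|\le1$. For $z\notin\Sigma$, the path $t\mapsto\psi_t^{-1}(z)$ avoids $\Gamma$ and has speed at most $2|(\tau-\tau')(\psi_t^{-1}(z))|$. Hence

$$|X_\tau(z)-X_{\tau'}(z)|\le C\int_0^1|(\tau-\tau')(\psi_t^{-1}(z))|\,dt.$$

Minkowski's inequality and a change of variables give the first claim.

The curve $(\mathrm{id}+\tau)(\Gamma)$ meets at most $Ck$ squares of the $k\times k$ grid, and these have total area at most $C/k$. On every other square, $X_\tau$ oscillates by at most $C/k$. This gives the second claim. ∎
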